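# The Regret of Following the Perturbed Leader in Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In online PCA, a learner picks a unit vector in each of $T$ rounds and competes with the top eigenvector of the sum of $T$ gain matrices of size $d\times d$. *Follow the Perturbed Leader* (FTPL) adds data-independent noise to the running sum and plays its top eigenvector. Its best known regret bounds are $O(d^{1/4}\sqrt T)$ for rank-one gains and $O(\sqrt{dT})$ for gains of bounded operator norm. It has remained open whether a better noise distribution removes the polynomial dependence on $d$. We show that none does, and we determine what the best distribution achieves. For rank-one gains, the optimal regret of FTPL is $\Theta(\min\{T,\sqrt T+(dT)^{1/3}\})$, attained by subtracting Wishart matrices of geometrically growing rank. For gains of bounded operator norm, with Hermitian noise allowed, it is $\min\{T,d^{1/4}\sqrt T\}$ up to a factor $O(\log^{1/4}d)$. The lower bounds hold for all noise distributions, including those that change from round to round.

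## 1 Introduction

Online PCA is the basic example of online learning with a matrix parameter. In round $t$, the learner commits to a unit vector $w_t$, sees a symmetric matrix $A_t$, and gains $w_t^\top A_tw_t$. The minimax regret is $\Theta(\sqrt T)$ for *sparse* instances, where $A_t=x_tx_t^\top$ and $\|x_t\|\le1$. It is $\Theta(\sqrt{T\log d})$ for *dense* instances, where $\|A_t\|\le 1$, provided $T\ge\log d$ (Warmuth and Kuzmin, 2008; Nie et al., 2013). The classical optimal algorithms compute a full eigendecomposition in every round.

FTPL (Kalai and Vempala, 2005) needs only one top eigenvector per round, and it is optimal for prediction with expert advice, the diagonal case of the problem. Hazan et al. (2010) suggested it as a route to fast algorithms with optimal regret for matrices. Later work obtained regret $O(d^{1/4}\sqrt T)$ for sparse instances and $O(\sqrt{dT})$ for dense ones (Dwork et al., 2014; Garber et al., 2015; Kotłowski and Warmuth, 2015). These results concern particular distributions, so they do not say whether the loss comes from the choice of noise or from the method.

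**Example 1 (Two close competitors).** The following informal picture guides our proofs. Suppose the data alternate between two orthogonal vectors $u_1,u_2$. To avoid chasing the last winner, the learner needs noise of some size $\sigma$ on their span. A Gaussian matrix with entries of size $\sigma$ provides this, but it creates spurious eigenvalues of size $\sigma\sqrt d$. Balancing $\sigma\sqrt d$ with $T/\sigma$ gives $d^{1/4}\sqrt T$.

The noise $-\sigma gg^\top$, with $g\sim\mathcal N(0,I_d)$, also has size $\sigma$ on the span and creates no positive eigenvalue. However, the leader can evade it by tilting slightly into the other $d-2$ directions until it is orthogonal to $g$. The optimal regret depends on the price of this evasion.

**Our Contributions.** *We determine the best regret that any data-independent perturbation can achieve, up to constants for sparse instances and up to $O(\log^{1/4}d)$ for dense ones.* For $T\ge\sqrt d$, the rates are as follows.

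| Instances | Previous FTPL bound | Our upper bound | Our lower bound, for every FTPL |
|---|---|---|---|
| Sparse | $d^{1/4}\sqrt T$ | $\sqrt T+(dT)^{1/3}$ | $\sqrt T+(dT)^{1/3}$ |
| Dense | $\sqrt{dT}$ | $(d\log d)^{1/4}\sqrt T$ | $d^{1/4}\sqrt T$ |

For $T\le\sqrt d$, every FTPL algorithm has linear regret. For $T\ge d^2$, our algorithm attains the minimax rate on sparse instances.

Section 2 defines the model and Section 3 states the results. Section 4 presents the four lemmas behind them, and Section 5 discusses related work. All proofs are in the appendix.

## 2 Problem formulation

Let $d\ge2$ and $T\ge1$. The gains $A_1,\dots,A_T$ are real symmetric matrices fixed in advance, and $S_t=\sum_{s\le t}A_s$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 1 (FTPL).** An FTPL algorithm is specified by random Hermitian matrices $N_1,\dots,N_T$ whose joint law depends only on $d$ and $T$. In round $t$, it chooses a unit top eigenvector $w_t$ of $S_{t-1}+N_t$, breaking ties by any rule based on the past. Its regret is
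$$\mathrm{Reg}=\lambda_{\max}(S_T)-\sum_{t=1}^T\mathbb E[w_t^*A_tw_t].$$

Real symmetric noise is a special case, and deterministic learning rates can be absorbed into $N_t$. Complex noise still gives a learner with real predictions. If $w_t=a+ib$, then $w_t^*A_tw_t=a^\top A_ta+b^\top A_tb$. So playing $a/\|a\|$ with probability $\|a\|^2$, and $b/\|b\|$ otherwise, has the same expected gain.

**Definition 2 (Optimal FTPL regret).** $\mathcal R_{\rm sp}(d,T)$ is the infimum, over FTPL algorithms, of the worst-case regret on sequences $A_t=x_tx_t^\top$ with $\|x_t\|\le1$. We define $\mathcal R_{\rm de}(d,T)$ in the same way for sequences with $\|A_t\|\le1$.

The loss matrices $(I-A_t)/2$ turn the dense problem into the variance minimization problem of Hazan et al. (2010). This change rescales the noise and halves the regret.

## 3 Main Results

### 3.1 Our Algorithm

Algorithm 1 penalizes random directions. A few directions receive a heavy penalty, and larger groups receive lighter ones. The noise is drawn without looking at the data. At each stage of the game, however, one of the groups is too large for the leader to evade.

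> **Algorithm 1: Wishart-FTPL**
>
> **Input:** $d$, $T$.
>
> 1. Set $\tau=\sqrt T+(dT)^{1/3}$, $\;J=\lfloor\log_2(T/\tau)\rfloor$ and $r_0=256\lceil 1+\tau d/T\rceil$.
> 2. For $j=0,\dots,J$, set $r_j=2^jr_0$ and $\tau_j=2^{-j/8}\tau$. Independently draw $G_j\in\mathbb R^{d\times r_j}$ with i.i.d. $\mathcal N(0,1)$ entries.
> 3. Set $N=-\sum_{j=0}^J(\tau_j/r_j)\,G_jG_j^\top$. If $J<0$, set $N=0$.
> 4. In round $t$, play a unit top eigenvector of $S_{t-1}+N$.

### 3.2 Upper Bounds

**Theorem 1 (Main Theorem).** *On every sparse sequence, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\big(\sqrt T+(dT)^{1/3}\big).$$

*Remark.* The bound has no logarithmic factors. For $T\ge d^2$, it improves the earlier bound by a factor $d^{1/4}$. The proof is in Appendix C.

For dense instances we use the Gaussian unitary ensemble (GUE), the law on Hermitian matrices with density proportional to $\exp(-\operatorname{tr}G^2/2)$.

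**Theorem 2 (Upper bound, dense instances).** *Let $G$ be a GUE matrix and $\sigma=\sqrt T\,(\log d/d)^{1/4}$. On every dense sequence, FTPL with $N_t=\sigma G$ satisfies*
$$\mathrm{Reg}\le C(d\log d)^{1/4}\sqrt T.$$

### 3.3 Lower Bounds

**Theorem 3 (Lower bounds).** *For every FTPL algorithm:*

1. *some sparse sequence gives $\mathrm{Reg}\ge c\min\{T,\sqrt T+(dT)^{1/3}\}$;*
2. *some sequence with $\operatorname{rank}A_t\le2$ and $\|A_t\|_F\le1$ gives $\mathrm{Reg}\ge c\min\{T,d^{1/4}\sqrt T\}$.*

The theorem needs no moment, symmetry or stationarity assumption on the noise. Since regret never exceeds $2T$, Theorems 1–3 give the following.

**Corollary 1 (Optimal FTPL regret).** *For all $d\ge 2$ and $T\ge1$,*
$$\mathcal R_{\rm sp}(d,T)=\Theta\big(\min\{T,\sqrt T+(dT)^{1/3}\}\big),$$
$$c\min\{T,d^{1/4}\sqrt T\}\le\mathcal R_{\rm de}(d,T)\le C\min\{T,(d\log d)^{1/4}\sqrt T\}.$$

The lower bound also limits randomized smoothing of the top eigenvalue, a technique used in semidefinite programming (d'Aspremont and El Karoui, 2014).

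**Corollary 2 (Smoothing by additive noise).** *Let $N$ be an integrable random Hermitian matrix and $\Phi(S)=\mathbb E\lambda_{\max}(S+N)$. Suppose that, for all real symmetric $S$ and $A$,*
$$|\Phi(S)-\lambda_{\max}(S)|\le\alpha,\qquad \Phi(S+A)-2\Phi(S)+\Phi(S-A)\le L\|A\|_F^2 .$$
*Then $\alpha L\ge c\sqrt d$.*

For comparison, the smoothing $\log\operatorname{tr}e^S$ has $\alpha L=O(\log d)$.

## 4 Technical Results

For a function $f$ of a symmetric matrix, write
$$\mathcal D_tf=f(S_{t-1}+A_t)-2f(S_{t-1})+f(S_{t-1}-A_t).$$
Both upper bounds start from a finite-difference form of the smoothing analysis of Abernethy et al. (2014).

**Lemma 1 (Regret decomposition).** *Suppose every $N_t$ has the law of an integrable $N$ with $\mathbb EN=-DI$ for a scalar $D$. Let $\Phi(S)=\mathbb E\lambda_{\max}(S+N)$. Then*
$$\mathrm{Reg}\le D+\mathbb E\lambda_{\max}(N)+\sum_{t=1}^T\mathcal D_t\Phi .$$

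A low-rank Wishart matrix has no density, so we cannot bound $\mathcal D_t\Phi$ by comparing the law of the noise with a shifted copy. We compare the laws of a scalar Schur complement instead. Above a threshold $y_0$, this scalar retains a constant fraction of the noise.

**Lemma 2 (Stability under one Wishart matrix).** *Let $S\succeq0$ and $M'\preceq S$ be fixed real symmetric matrices, and let $\|x\|\le1$. Let $a,y_0>0$, and let $r\ge256$ be a multiple of $4$ with $\operatorname{tr}S\le ry_0/8$. Let $G\in\mathbb R^{d\times r}$ be standard Gaussian, and put*
$$\lambda(s)=\lambda_{\max}(M'-aGG^\top+sxx^\top),\qquad \bar\lambda(s)=\max\{\lambda(s),y_0\}.$$
*Then*
$$\mathbb E[\bar\lambda(1)-2\bar\lambda(0)+\bar\lambda(-1)]\le \frac{C}{a\sqrt r}\big(\mathbb E[\lambda(1)-\lambda(0)]\big)^{3/4}+\Pr\Big[\chi^2_{dr}>\frac{ry_0}{16a}\Big].$$

*Remark.* The first term is small when the potential barely increases. Because its exponent exceeds $1/2$, we can sum over the scales of Algorithm 1 without losing a logarithm.

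For dense gains, the usual Gaussian estimate controls the Hessian in Frobenius norm. The next lemma controls it in operator norm.

**Lemma 3 (Smoothness under GUE noise).** *Let $\Phi(S)=\mathbb E\lambda_{\max}(S+G)$, where $G$ is a GUE matrix. For all real symmetric $S$ and $A$,*
$$\nabla^2\Phi(S)[A,A]\le C\sqrt{\log d}\;\|A\|^2 .$$

The lower bounds rest on a dichotomy that holds for every fixed noise matrix. Place the data in a random plane. Either the noise pushes the leader out of that plane, or the leader is unstable inside it.

**Lemma 4 (Leakage or instability).** *Let $W\succeq0$ be Hermitian with smallest eigenvalue $0$. Let $V\in\mathbb R^{d\times2}$ be a uniformly random orthonormal frame, and define*
$$F(\kappa,\delta)=\lambda_{\max}\big(V\operatorname{diag}(\kappa+\delta,\kappa-\delta)V^\top-W\big).$$
*Suppose $K>0$, $\;64/d\le\varepsilon\le1/2$ and $250K\sqrt{\varepsilon/d}\le\sigma\le K$. Then at least one of the following holds:*

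- **(A)** $\mathbb E[4K-F(4K,0)]\ge\varepsilon K/4$.
- **(B)** $\mathbb E[F(\kappa,\sigma)-2F(\kappa,0)+F(\kappa,-\sigma)]\ge\sigma/4$ *for every* $\kappa\in[2K,4K]$.

## 5 Related Work and Open Problems

**Related Work.** The closest results are those of Dwork et al. (2014) and Kotłowski and Warmuth (2015), who use real Gaussian noise, and of Garber et al. (2015), who use a positive rank-one perturbation. We know of no earlier lower bound that separates all data-independent perturbations from the minimax regret.

Fast algorithms outside Definition 1 do achieve optimal or nearly optimal regret on dense instances. Allen-Zhu and Li (2017) and Carmon et al. (2019) sketch a regularized leader. Buzaglo et al. (2026) obtain regret $O(\sqrt{T\log d\log T})$ in linear memory by running Oja's algorithm with a random step size. It is also well known that Gumbel noise added in the eigenbasis of $S_{t-1}$ reproduces matrix multiplicative weights in expectation. Theorem 3 shows that an additive perturbation must depend on the data to match these guarantees.

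Several of our tools have precedents. Wishart noise has been used for differential privacy (Sheffet, 2019), and Abernethy et al. (2019) derive regret bounds from privacy-like multiplicative stability. Lemma 4 uses the resolvent description of low-rank perturbations, as in Benaych-Georges and Nadakuditi (2011). The diagonal part of Lemma 3 follows the argument of Abernethy et al. (2014) for experts. We obtain the sign condition that this argument needs from a known identity between the GUE and last passage percolation.

**Open Problems.** A factor $\log^{1/4}d$ separates our dense bounds. Theorem 2 uses complex noise, and we do not know whether real noise achieves the same rate. Theorem 1 uses real noise, and Theorem 3 covers both kinds. We treat one principal component, so the optimal dependence on $k$ for $k$ components remains to be found. Data-dependent schemes such as dropout are not covered by our lower bounds.

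## 6 Conclusion

No data-independent perturbation makes the leader minimax optimal for online PCA in all dimensions. For rank-one gains, the exact price is an additive term $(dT)^{1/3}$, which is of lower order once $T\gg d^2$. For dense gains, a polynomial factor in $d$ persists however long the horizon is.

# Appendix

Appendix A collects standard facts and proves Lemma 1. Appendices B and C treat sparse instances, Appendix D treats dense instances, and Appendix E proves the lower bounds.

## A Preliminaries

We use the following standard Gaussian facts.

- The Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ holds for locally Lipschitz, square-integrable functions of a standard Gaussian vector.
- $\Pr[\chi_n^2>\theta]\le 2^{n/2}e^{-\theta/4}$.
- $\mathbb E(\chi_n^2)^{-16}=\prod_{k=1}^{16}(n-2k)^{-1}\le(2/n)^{16}$ for $n\ge64$.
- A noncentral $\chi^2_n$ variable stochastically dominates a central one.
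- A GUE matrix satisfies $\mathbb E\lambda_{\max}(G)\le C\sqrt d$ and $\mathbb E\max_{i,j}|G_{ij}|\le C\sqrt{\log d}$.

The next identity is needed only for Theorem 2. The case $s=0$ is due to Baryshnikov (2001) and Gravner et al. (2001). For general $s$, see Adler et al. (2013) and Ferrari and Frings (2014).

**Theorem 4 (Last passage percolation).** *Let $G$ be a GUE matrix, $s\in\mathbb R^d$, and $B_1,\dots,B_d$ independent standard Brownian motions. Then $\lambda_{\max}(\operatorname{diag}(s)+G)$ has the same law as*
$$L(s)=\max_{0=t_0\le t_1\le\dots\le t_d=1}\ \sum_{i=1}^d\big[B_i(t_i)-B_i(t_{i-1})+s_i(t_i-t_{i-1})\big].$$

**Proof of Lemma 1.** Using $w_t$ as a test vector gives
$$\lambda_{\max}(S_{t-1}-A_t+N_t)\ge\lambda_{\max}(S_{t-1}+N_t)-w_t^*A_tw_t .$$
Therefore
$$\mathbb E[w_t^*A_tw_t]\ge\Phi(S_{t-1})-\Phi(S_{t-1}-A_t)=\Phi(S_t)-\Phi(S_{t-1})-\mathcal D_t\Phi .$$
Sum over $t$. We have $\Phi(0)=\mathbb E\lambda_{\max}(N)$, and Jensen's inequality gives $\Phi(S_T)\ge\lambda_{\max}(S_T)-D$. ∎

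## B Stability under Wishart Noise

### B.1 Shifting a Gaussian quadratic polynomial

**Lemma 5.** *Let $q=\gamma^\top\Gamma\gamma+\ell^\top\gamma+q_0$, where $\gamma$ is a standard Gaussian vector. Suppose the symmetric matrix $\Gamma$ has at least $2n$ eigenvalues in $[a/2,a]$, where $n\ge64$. Then, for $0<b\le1$,*
$$\Pr[0\le q<b]-\Pr[-b\le q<0]\le C(a\sqrt n)^{-9/8}\,\Pr[0\le q<b]^{7/8}.$$

**Proof.** Diagonalize $\Gamma$ and complete the square in $2n$ coordinates. This gives $q=q_1+q_2+q_3$ with independent summands, where each of $q_1,q_2$ has the form
$$Q=\sum_{k=1}^n\alpha_kz_k^2,\qquad z=g+m,\qquad \alpha_k\in[a/2,a].$$
Here $g\sim\mathcal N(0,I_n)$ and $m$ is deterministic.

The vector field $X=z/(2Q)$ satisfies $X\cdot\nabla Q=1$ and $\operatorname{div}X=(n-2)/(2Q)$. Its singularity has order $1/\|z\|$, so it creates no boundary term in dimension $n\ge3$. For every bounded Lipschitz $\psi$, Gaussian integration by parts gives
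$$\mathbb E\psi'(Q)=\mathbb E[\xi\,\psi(Q)],\qquad \xi=\frac{\|g\|^2-n+2+m\cdot g}{2Q}.\tag{1}$$

Write $m=\|m\|\hat m$ for a unit vector $\hat m$. Since $\|m\|\le\|z\|+\|g\|$ and $2Q\ge a\|z\|^2$,
$$a|\xi|\le\frac{\big|\|g\|^2-n+2\big|+\|g\|\,|\hat m\cdot g|}{\|z\|^2}+\frac{|\hat m\cdot g|}{\|z\|}.$$
The two numerators have $L^{16}$ norms at most $C\sqrt n$ and $C$. By Appendix A, $\|z\|^{-2}$ and $\|z\|^{-1}$ have $L^{16}$ norms at most $2/n$ and $\sqrt{2/n}$. Hölder's inequality then gives
$$\|\xi\|_{L^8}\le C/\rho,\qquad \rho:=a\sqrt n.$$

For a bounded interval $I$, apply (1) with $\psi(u)=|I\cap(-\infty,u]|$. This gives $\Pr[Q\in I]\le C|I|/\rho$. Hence $q_2+q_3$ has density at most $C/\rho$. It follows that the function
$$\psi(u)=\Pr[0\le u+q_2+q_3<b]$$
is Lipschitz and takes values in $[0,C/\rho]$.

Put $h(u)=\Pr[0\le q+u<b]=\mathbb E\psi(q_1+u)$. By (1) for $Q=q_1$ and Hölder's inequality,
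$$|h'(u)|\le\|\xi\|_{L^8}\big(\mathbb E\,\psi(q_1+u)^{8/7}\big)^{7/8}\le C\rho^{-9/8}h(u)^{7/8}.$$
We must bound $h(0)-h(b)$, and we may assume it is positive. Let $u_0$ be the last point of $[0,b]$ with $h(u_0)=h(0)$. On $[u_0,b]$ we have $h\le h(0)$. Integrating the derivative bound over this interval proves the claim. ∎

### B.2 Proof of Lemma 2

Put $\sigma=a\sqrt r$ and $\Delta=\mathbb E[\lambda(1)-\lambda(0)]\in[0,1]$. The function $\bar\lambda$ is nondecreasing, so
$$\bar\lambda(1)-2\bar\lambda(0)+\bar\lambda(-1)\le\lambda(1)-\lambda(0)\le1.\tag{2}$$
If $\sigma<1$, the lemma follows from $\Delta\le\Delta^{3/4}/\sigma$. We therefore assume $\sigma\ge1$ and $x\ne0$.

**Step 1: Reduction to a Schur complement.** Let $b=\|x\|^2$ and choose an orthonormal basis whose first vector is $x/\|x\|$. Write $\gamma^\top$ for the first row of $G$ and $G_\perp$ for the other rows. Let $M=M'-aGG^\top$. Let $M_\perp$ and $S_\perp$ be the compressions of $M$ and $S$ to $x^\perp$, and put $\mu=\lambda_{\max}(M_\perp)$.

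The matrix $M_\perp$ depends only on $G_\perp$, and $\lambda(s)\ge\mu$ for every $s$. For $y>\mu$, the Schur complement of $yI-M_\perp$ in $yI-M$ is
$$q_y=y-M'_{11}+a\|\gamma\|^2-(m'-aG_\perp\gamma)^\top(yI-M_\perp)^{-1}(m'-aG_\perp\gamma),$$
where $m'$ is the first column of $M'$ without its first entry. The Schur criterion gives
$$\lambda(s)\le y\iff q_y\ge sb.\tag{3}$$
Given $G_\perp$, the variable $q_y$ is a quadratic polynomial in $\gamma$ with matrix
$$\Gamma_y=aI-a^2G_\perp^\top(yI-M_\perp)^{-1}G_\perp\preceq aI .$$

**Step 2: Counting eigenvalues.** Let $\mathcal E$ be the event $\|G_\perp\|_F^2\le ry_0/(16a)$. We claim that on $\mathcal E$, for every $y>\max\{\mu,y_0\}$, at least $r/2$ eigenvalues of $\Gamma_y$ lie in $[a/2,a]$.

Let $U$ be the span of the eigenvectors of $S_\perp$ with eigenvalue at most $y_0/2$. Its codimension in $x^\perp$ is at most $2\operatorname{tr}S/y_0\le r/4$. Since $M_\perp\preceq S_\perp$, the compression of $yI-M_\perp$ to $U$ is at least $(y_0/2)I$.

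By block inversion, $(yI-M_\perp)^{-1}$ is the inverse of this compression, extended by zero, plus a positive semidefinite matrix of rank at most $r/4$. Hence $aI-\Gamma_y=K_1+K_2$ with $K_1,K_2\succeq0$, where
$$\operatorname{tr}K_1\le\frac{2a^2}{y_0}\|G_\perp\|_F^2\le\frac{ar}8,\qquad \operatorname{rank}K_2\le \frac r4.$$
At most $r/4$ eigenvalues of $K_1$ exceed $a/2$. So at most $r/2$ eigenvalues of $K_1+K_2$ do, which proves the claim.

**Step 3: Comparing level crossings.** Define
$$u_+(y)=\Pr[\mathcal E,\ \lambda(0)\le y<\lambda(1)],\qquad u_-(y)=\Pr[\mathcal E,\ \lambda(-1)\le y<\lambda(0)].$$
Using (2) outside $\mathcal E$, we get
$$\mathbb E[\bar\lambda(1)-2\bar\lambda(0)+\bar\lambda(-1)]\le\int_{y_0}^\infty(u_+-u_-)\,dy+\Pr[\mathcal E^c].\tag{4}$$
The probability $\Pr[\mathcal E^c]$ is at most the $\chi^2$ term in the lemma.

Both crossing events are empty when $y<\mu$, and the single value $y=\mu$ does not affect the integral. When $y>\mu$, (3) identifies the crossings with $\{0\le q_y<b\}$ and $\{-b\le q_y<0\}$. Apply Lemma 5 with $n=r/4$, conditionally on $G_\perp$, and then apply Jensen's inequality. For almost every $y>y_0$, this gives
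$$u_+(y)-u_-(y)\le C\sigma^{-9/8}u_+(y)^{7/8}.\tag{5}$$

**Step 4: Integrating over levels.** We first bound the variance of $\lambda(0)$. Let $v$ and $v'$ be unit top eigenvectors of $M$ and $M'$. Almost everywhere, $\nabla_G\lambda(0)=-2a\,vv^\top G$. Moreover,
$$a\|G^\top v\|^2=v^\top M'v-\lambda(0)\le\lambda_{\max}(M')-v'^\top Mv'=a\|G^\top v'\|^2 .$$
Since $v'$ is deterministic, the Poincaré inequality gives $\operatorname{Var}\lambda(0)\le4a^2r=4\sigma^2$.

Let $\omega(y)=1+(y-\mathbb E\lambda(0))^2/\sigma^2$. Then $\int u_+\le\Delta$ and $\int\omega^{-1}=\pi\sigma$. Since $\sigma\ge1$, we also have
$$\int u_+\omega\le\mathbb E\int_{\lambda(0)}^{\lambda(0)+1}\omega(y)\,dy\le1+\frac{2\operatorname{Var}\lambda(0)+2}{\sigma^2}\le11 .$$
Hölder's inequality with exponents $4/3$, $8$ and $8$ yields
$$\int u_+^{7/8}\le\Big(\int u_+\Big)^{3/4}\Big(\int u_+\omega\Big)^{1/8}\Big(\int\omega^{-1}\Big)^{1/8}\le C\Delta^{3/4}\sigma^{1/8}.$$
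Combining this with (4) and (5) proves the lemma. ∎

## C Proof of Main Theorem

If $\tau>T$, then $\mathrm{Reg}\le T<\tau$. So assume $\tau\le T$, which means $J\ge0$.

We have $N\preceq0$ and $\mathbb EN=-DI$ with $D=\sum_j\tau_j\le13\tau$. By Lemma 1, it suffices to show that $\sum_t\mathcal D_t\Phi\le C\tau$.

Since $A_t\succeq0$, every function $f$ that is nondecreasing in the semidefinite order satisfies
$$\mathcal D_tf\le f(S_t)-f(S_{t-1}).\tag{6}$$
Put $\Delta_t=\Phi(S_t)-\Phi(S_{t-1})\ge0$. Subadditivity of $\lambda_{\max}$ gives
$$\sum_{s\le t}\Delta_s\le\lambda_{\max}(S_t)\le\lambda_{\max}(S_{t-1})+1.\tag{7}$$

Let $\Lambda_j=2^{-j}T$, so that $\tau\le\Lambda_J<2\tau$. For $0\le j\le J$, let $I_j$ be the set of rounds with $\lambda_{\max}(S_{t-1})\in(\Lambda_j/2,\Lambda_j]$. Each $I_j$ is an interval of rounds. The remaining rounds form an initial segment on which $\lambda_{\max}(S_{t-1})<\tau$. By (6) and (7), they contribute at most $\tau+1$.

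For each nonempty $I_j$, set $y_j=\Lambda_j/4$ and write $\Phi=\Phi_j^++\Phi_j^--y_j$, where
$$\Phi_j^+(S)=\mathbb E\max\{\lambda_{\max}(S+N),y_j\},\qquad \Phi_j^-(S)=\mathbb E\min\{\lambda_{\max}(S+N),y_j\}.$$

**The part below the threshold.** Let $t_1$ be the first round of $I_j$, and let $v$ be a unit top eigenvector of $S_{t_1-1}$. The variable $Z=-v^\top Nv$ has the law of $\sum_k\tau_k\chi^2_{r_k}/r_k$, so $\mathbb EZ^2\le4D^2$. Also,
$$\lambda_{\max}(S_{t_1-1}+N)\ge\Lambda_j/2-Z.$$
Telescoping (6), and using $\Phi_j^-\le y_j$ and $(z-s)_+\le z^2/(4s)$, we obtain
$$\sum_{t\in I_j}\mathcal D_t\Phi_j^-\le y_j-\Phi_j^-(S_{t_1-1})\le\mathbb E(Z-\Lambda_j/4)_+\le\frac{4D^2}{\Lambda_j}.$$
The sum over $j$ is at most $8D^2/\Lambda_J\le C\tau$.

**The part above the threshold.** Fix $t\in I_j$ and condition on $(G_k)_{k\ne j}$. Apply Lemma 2 with $x=x_t$ and
$$S=S_{t-1},\qquad M'=S_{t-1}-\sum_{k\ne j}\frac{\tau_k}{r_k}G_kG_k^\top,\qquad r=r_j,\qquad a=\frac{\tau_j}{r_j},\qquad y_0=y_j .$$
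The trace condition holds because $r_jy_j/8=r_0T/32\ge T$. The threshold in the $\chi^2$ term satisfies
$$\frac{r_jy_j}{16a}=\frac{r_jr_0T}{64\tau_j}\ge4r_j\Big(\frac T\tau+d\Big).$$
By Appendix A, that term is at most $e^{-T/\tau}\le\tau/T$.

Next, $a\sqrt{r_j}=2^{-5j/8}\tau/\sqrt{r_0}$. Removing the conditioning by Jensen's inequality gives
$$\mathcal D_t\Phi_j^+\le C\,\frac{2^{5j/8}\sqrt{r_0}}{\tau}\,\Delta_t^{3/4}+\frac\tau T .$$
By Hölder's inequality and (7),
$$\sum_{t\in I_j}\Delta_t^{3/4}\le T^{1/4}(2\Lambda_j)^{3/4}\le2^{1-3j/4}\,T.$$
Therefore
$$\sum_{j=0}^J\sum_{t\in I_j}\mathcal D_t\Phi_j^+\le\tau+C\,\frac{T\sqrt{r_0}}\tau\sum_{j\ge0}2^{-j/8}\le\tau+C\Big(\frac T\tau+\sqrt{\frac{dT}\tau}\Big).$$
Since $\tau^2\ge T$ and $\tau^3\ge dT$, this is at most $C\tau$. ∎

## D Proof of the Upper Bound for Dense Instances

**Proof of Lemma 3.** The function $\Phi$ is a Gaussian convolution of a Lipschitz function, so it is smooth. It is also invariant under unitary conjugation. We may therefore assume that $S=\operatorname{diag}(s)$ and that $A$ is real with $\|A\|\le1$.

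Let $v$ be a unit top eigenvector of $S+G$. It is almost surely unique up to phase. Gaussian integration by parts gives, for every Hermitian $H$,
$$\nabla^2\Phi(S)[H,H]=\mathbb E[\operatorname{tr}(GH)\,v^*Hv].\tag{8}$$

Put $\phi(s)=\Phi(\operatorname{diag}(s))$, $\;\phi_{ij}=\partial_i\partial_j\phi$, $\;E_{ij}=e_ie_j^\top+e_je_i^\top$ and $G_{\max}=\max_{i,j}|G_{ij}|$. Conjugation by a diagonal sign matrix fixes $S$, so it preserves the Hessian at $S$. Averaging over independent random signs removes every cross term involving an off-diagonal entry:
$$\nabla^2\Phi(S)[A,A]=\sum_{i,j}\phi_{ij}A_{ii}A_{jj}+\sum_{i<j}A_{ij}^2\,\nabla^2\Phi(S)[E_{ij},E_{ij}].\tag{9}$$

**Off-diagonal terms.** By (8),
$$\nabla^2\Phi(S)[E_{ij},E_{ij}]\le2\,\mathbb E\big[G_{\max}(|v_i|^2+|v_j|^2)\big].$$
Every row of $A$ has norm at most $1$, and $\|v\|=1$. Hence the second sum in (9) is at most $2\,\mathbb EG_{\max}$.

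**Diagonal terms.** We claim that $\phi_{ij}\le0$ for $i\ne j$. Since $\phi$ is symmetric, it suffices to show $\phi_{1d}\le0$ everywhere. By Theorem 4, $\phi=\mathbb EL$.

Fix the Brownian paths and $s_2,\dots,s_{d-1}$. The objective defining $L$ then has the form
$$\sum_{i=1}^{d-1}f_i(t_i)+s_1t_1+s_d(1-t_{d-1})+B_d(1),$$
where the functions $f_i$ do not depend on $s_1$ or $s_d$.

Take $s_1<s_1'$ and $s_d<s_d'$. Let $t$ be optimal for $(s_1',s_d')$ and $u$ optimal for $(s_1,s_d)$. Their coordinatewise maximum $t\vee u$ and minimum $t\wedge u$ are feasible. Use $t\vee u$ for $(s_1',s_d)$ and $t\wedge u$ for $(s_1,s_d')$. The total of the $f_i$ terms does not change. The total of the linear terms does not decrease, because each larger coefficient is now paired with the longer interval. Thus
$$L(s_1',s_d')+L(s_1,s_d)\le L(s_1',s_d)+L(s_1,s_d').$$
Taking expectations proves the claim.

Since $\phi(s+h\mathbf 1)=\phi(s)+h$, every row of $(\phi_{ij})$ sums to zero. By the claim and (8),
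$$\sum_{i,j}|\phi_{ij}|=2\sum_i\phi_{ii}=2\,\mathbb E\sum_iG_{ii}|v_i|^2\le2\,\mathbb EG_{\max}.$$
As $|A_{ii}|\le 1$, the right side of (9) is at most $4\,\mathbb EG_{\max}\le C\sqrt{\log d}$. ∎

**Proof of Theorem 2.** The potential for the noise $\sigma G$ is $S\mapsto\sigma\Phi(S/\sigma)$. By Lemma 3, each of its second differences $\mathcal D_t$ is at most $C\sqrt{\log d}/\sigma$. Lemma 1 with $D=0$ gives
$$\mathrm{Reg}\le C\sigma\sqrt d+CT\sqrt{\log d}/\sigma.$$
Substituting the value of $\sigma$ completes the proof. ∎

## E Proof of Lower Bounds

### E.1 Proof of Lemma 4

For $x>0$, let $Y(x)=W(xI+W)^{-1}$ and $y(x)=\operatorname{tr}Y(x)/d$. Then $0\preceq Y(x)\preceq I$, and $y$ is nonincreasing.

Suppose $B=\operatorname{diag}(\kappa+\delta,\kappa-\delta)\succeq0$. The inequality $F(\kappa,\delta)\le x$ says that $VBV^\top\preceq xI+W$. Since $x(xI+W)^{-1}=I-Y(x)$, we get
$$F(\kappa,\delta)\le x\iff B^{1/2}\big(I_2-V^\top Y(x)V\big)B^{1/2}\preceq xI_2.\tag{10}$$

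Let $u_1,u_2$ be the columns of $V$. The matrix $Y_0=Y(x)-y(x)I$ is traceless, and $\|Y_0\|_F^2\le d\,y(x)$. The standard moments of the uniform distribution on a sphere give
$$\mathbb E(u_i^\top Y_0u_i)^2=\frac{2\|\operatorname{Re}Y_0\|_F^2}{d(d+2)},\qquad \mathbb E|u_2^\top Y_0u_1|^2\le\frac{\|Y_0\|_F^2}{d(d-1)}.$$
Each is at most $2y(x)/d$. Hence
$$\mathbb E\|V^\top Y(x)V-y(x)I_2\|_F^2\le8y(x)/d.\tag{11}$$

**Case 1: $y(K)\ge\varepsilon$.** By (11) and Markov's inequality, $V^\top Y(K)V\succeq(\varepsilon/2)I_2$ with probability at least $1-32/(\varepsilon d)\ge1/2$.

Put $K_1=K/(1-\varepsilon/2)\le4K$. On this event, (10) gives $F(K_1,0)\le K$, so $K_1-F(K_1,0)\ge\varepsilon K/2$. For every $V$, the function $\kappa-F(\kappa,0)$ is nondecreasing and vanishes at $0$. This proves (A).

**Case 2: $y(K)<\varepsilon$.** Define
$$k(x)=\frac{x}{1-y(x)}=\frac{d}{\operatorname{tr}(xI+W)^{-1}}.$$
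Then $k(K)\le2K$ and $k(x)\ge x$. For $x\ge K$,
$$0<k'(x)=\frac{d\operatorname{tr}(xI+W)^{-2}}{(\operatorname{tr}(xI+W)^{-1})^2}\le\frac1{1-y(x)}\le2 .$$

Fix $\kappa\in[2K,4K]$. There are points $K<x_1<x_2$ with $k(x_1)=\kappa+\sigma/3$ and $k(x_2)=\kappa+2\sigma/3$. The derivative bound gives $x_2-x_1\ge\sigma/6$.

Put $\rho=8\sqrt{\varepsilon/d}$. By (11), with probability at least $3/4$,
$$\|V^\top Y(x_i)V-y(x_i)I_2\|\le\rho\qquad\text{for }i=1,2.$$
We have $(\kappa+\sigma)\rho\le40K\sqrt{\varepsilon/d}<\sigma/6$ and $1-y(x_i)\ge1/2$. Consequently,
$$\kappa\,(1-y(x_1)+\rho)\le(\kappa+\sigma/3)(1-y(x_1))=x_1,$$
$$(\kappa+\sigma)(1-y(x_2)-\rho)>(\kappa+2\sigma/3)(1-y(x_2))=x_2 .$$

On the event above, the first inequality and (10) give $F(\kappa,0)\le x_1$. The second, applied to a diagonal entry in (10), gives $F(\kappa,\pm\sigma)>x_2$. So the second difference in (B) is at least $\sigma/3$ with probability at least $3/4$. It is always nonnegative by convexity. This proves (B). ∎

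### E.2 The hard sequence

**Lemma 6.** *Let $\beta,\varepsilon\in(0,1/2]$ and $K=\beta T/16$. Suppose*
$$\max\{1,\,250K\sqrt{\varepsilon/d}\}\le\sigma\le\varepsilon K/48.\tag{12}$$
*For every FTPL algorithm, there is a sequence with $\operatorname{rank}A_t\le2$ and $\|A_t\|_F\le1$ on which*
$$\mathrm{Reg}\ge\min\Big\{\frac{\varepsilon K}{16},\frac{T}{2048\sigma}\Big\}-14\sigma .$$
*If $\beta=1/2$, the sequence is sparse.*

**Proof.** Condition (12) implies the hypotheses of Lemma 4. It also implies $3\sigma\le2K$ and $14\sigma\le T/4$.

It suffices to prove the bound on average over a random sequence that is independent of the algorithm's noise. Draw the following independently and uniformly:

- an orthonormal frame $V=(u_1,u_2)$;
- a delay $t_0\in\{0,\dots,T-1\}$;
- offsets $\theta\in[0,1]$ and $\delta_0\in[-2\sigma,2\sigma]$;
- a sign $s\in\{-1,1\}$.

Say that the *state* is $(\kappa,\delta)$ when the cumulative gain is $V\operatorname{diag}(\kappa+\delta,\kappa-\delta)V^\top$. The sequence has three phases and is cut off after round $T$.

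1. **Delay.** The first $t_0$ gains are zero.
2. **Warm-up.** The next $\ell=2\lceil6\sigma\rceil\le14\sigma$ rounds bring the state to $(3\sigma+\beta\theta,\ \delta_0-s/4)$. Both diagonal entries of this state lie in $[0,6\sigma]$. So it can be reached with gains $\alpha u_iu_i^\top$, where $\alpha\in[0,1]$.
3. **Main phase.** In step $i=0,1,\dots$, put $s_i=(-1)^is$ and use the gain $V\operatorname{diag}(\beta+s_i/2,\ \beta-s_i/2)V^\top$.

All gains have rank at most $2$ and Frobenius norm at most $1$. When $\beta=1/2$, each gain of the main phase is $u_1u_1^\top$ or $u_2u_2^\top$. Before step $i$ of the main phase, the state is
$$(\kappa,\delta)=\big(3\sigma+\beta(\theta+i),\ \delta_0-s_i/4\big).$$

The comparator gains at least $\beta$ times the number of rounds in the main phase. The learner gains at most $14\sigma$ before that phase. Hence the average regret is at least $\sum_t\mathbb E\rho_t-14\sigma$, where
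$$\rho_t=\mathbf 1\{t\text{ is in the main phase}\}\,(\beta-w_t^*A_tw_t).$$

**The regret of one round.** Fix $t>\ell$ and condition on $N_t$ and $V$. Define $F$ as in Lemma 4 with $W=\lambda_{\max}(N_t)I-N_t$.

The function $F$ is convex, and in the main phase the state has a density. So $F$ is almost surely differentiable at the current state. Every top eigenvector defines an affine minorant of $F$ that is tight at that state. Thus, whatever the tie-breaking rule,
$$w_t^*A_tw_t=\beta\,\partial_\kappa F+\frac{s_i}2\,\partial_\delta F .$$

Round $t$ is step $i$ of the main phase with probability $1/T$ for each $0\le i<t-\ell$. Hence $\kappa$ has density $1/(\beta T)$ on $[3\sigma,\,3\sigma+\beta(t-\ell)]$. Given $\kappa$, the variables $\delta_0$ and $s_i$ are independent and uniform. It follows that
$$\mathbb E[\rho_t\mid N_t,V]=\frac1{\beta T}\int_{3\sigma}^{3\sigma+\beta(t-\ell)}\big(\beta\,p(\kappa)+q(\kappa)\big)\,d\kappa,\tag{13}$$
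where
$$p(\kappa)=\mathbb E_{\delta_0,s}\big[1-\partial_\kappa F(\kappa,\delta_0-s/4)\big],$$
$$q(\kappa)=\tfrac14\,\mathbb E_{\delta_0}\big[\partial_\delta F(\kappa,\delta_0+\tfrac14)-\partial_\delta F(\kappa,\delta_0-\tfrac14)\big].$$

Both functions are nonnegative, because $F$ is $1$-Lipschitz in each variable and convex. So $\mathbb E\rho_t\ge0$ for every $t$. For $t\ge T/2$, we have $\beta(t-\ell)\ge4K$, and the range of integration contains $[3\sigma,4K]$. For such $t$, we apply Lemma 4 conditionally on $N_t$.

**If (A) holds.** For $|\delta|\le3\sigma$, we have $F(3\sigma,\delta)\ge F(0,0)=0$ and $F(4K,\delta)\le F(4K,0)+3\sigma$. Therefore
$$\mathbb E_V\int_{3\sigma}^{4K}p(\kappa)\,d\kappa\ge\mathbb E_V[4K-F(4K,0)]-6\sigma\ge\frac{\varepsilon K}8 .$$
By (13), $\mathbb E[\rho_t\mid N_t]\ge\varepsilon K/(8T)$.

**If (B) holds.** Write $f=F(\kappa,\cdot)$. Integrating over $\delta_0$ and then using convexity gives
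$$q(\kappa)=\frac{f(2\sigma+\frac14)-f(2\sigma-\frac14)+f(-2\sigma-\frac14)-f(-2\sigma+\frac14)}{16\sigma}\ge\frac{f(\sigma)-2f(0)+f(-\sigma)}{32\sigma^2}.$$
Hence $\mathbb E_V\,q(\kappa)\ge1/(128\sigma)$ on $[2K,4K]$. By (13),
$$\mathbb E[\rho_t\mid N_t]\ge\frac{2K}{128\,\sigma\beta T}=\frac1{1024\sigma}.$$

At least $T/2$ rounds have $t\ge T/2$. Summing over them proves the lemma. ∎

### E.3 Proof of Theorem 3

First draw each $x_t$ independently and uniformly from $\{e_1,e_2\}$. Every learner gains at most $T/2$ in expectation. By Khintchine's inequality, the comparator gains at least $T/2+c\sqrt T$. This gives a lower bound of $c\sqrt T$ in both parts.

It remains to prove a lower bound $cR$ for the values of $R$ below. We may assume $R^2\ge C_0T$ for a large absolute constant $C_0$, since otherwise the bound $c\sqrt T$ already suffices.

**Part 1.** Take
$$R=\tfrac12\min\{T,(dT)^{1/3}\},\qquad\beta=\tfrac12,\qquad\varepsilon=R/T,\qquad\sigma=3T/R .$$
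Then $K=T/32$ and $\sigma\ge1$. Since $R^3\le dT/8$,
$$250K\sqrt{\varepsilon/d}=\frac{250}{32}\sqrt{\frac{RT}d}\le\frac{250}{32\sqrt8}\cdot\frac TR\le\sigma .$$

**Part 2.** Take
$$R=\min\{T,d^{1/4}\sqrt T\},\qquad\beta=R/(2T),\qquad\varepsilon=\tfrac12,\qquad\sigma=6T/R .$$
Then $K=R/32$ and $\sigma\ge1$. Since $R^2\le T\sqrt d$,
$$250K\sqrt{\varepsilon/d}\le\frac{250}{32\sqrt2}\cdot\frac TR\le\sigma .$$

In both parts, $\varepsilon K\ge R/64$, $\;T/\sigma\ge R/6$ and $\sigma\le6R/C_0$. For large $C_0$, condition (12) therefore holds, and Lemma 6 gives
$$\mathrm{Reg}\ge\frac{R}{12288}-\frac{84R}{C_0}\ge cR.\qquad∎$$

### E.4 Proof of Corollary 2

Run FTPL with noise $\sigma N$ for some $\sigma>0$. Its potential is $S\mapsto\sigma\Phi(S/\sigma)$. The telescoping argument in the proof of Lemma 1 gives
$$\mathrm{Reg}\le2\sigma\alpha+LT/\sigma$$
on every sequence with $\|A_t\|_F\le1$. For $T\ge\sqrt d$, part 2 of Theorem 3 shows that the right side is at least $c\,d^{1/4}\sqrt T$ for every $\sigma$. Its infimum over $\sigma$ is $2\sqrt{2\alpha LT}$, so $\alpha L\ge c\sqrt d$. ∎
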